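\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An Exact Absolute Stability Criterion for Cyclic Systems\\ with a Time-Varying Gain in Every Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a negative feedback loop of $n$ first-order blocks with constant delays. Each decay rate varies arbitrarily in time within a positive interval, and the gain of each link varies arbitrarily between zero and an upper bound. For every $n$ we determine exactly when the loop is exponentially stable: the product of the gain bounds must be less than the minimum of a log-convex function of $n$ variables. At this threshold, stability is lost through periodic coefficients, each of which switches at most twice per period. The proof averages the half-waves of a nondecaying solution with the Pr\'ekopa--Leindler inequality. The same threshold is sharp for entrainment of nonlinear loops with these slope bounds. When there is no delay and the decay rates have a common lower bound but no prescribed upper bound, we compute the threshold in closed form. This gives a sharp time-varying counterpart of the secant condition.
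\end{abstract}

\subsection*{Main Result}

The secant condition $\gamma_1\cdots\gamma_n<\sec(\pi/n)^n$ guarantees stability of a negative feedback loop of $n$ first-order blocks with constant gains $\gamma_i$ \cite{TO78,Thr91,Son06}. Arcak \cite{Arc05} (see also \cite{AS06}) identified it with the existence of a diagonal Lyapunov function. He admitted time-varying sector nonlinearities by counting each as one more block, and observed that the resulting test may be conservative. Here we find the exact test when every link contains such a nonlinearity. It is stated in Theorem~\ref{main}, and three corollaries follow.

Consider the system
\begin{equation}\label{sys}
\dot x_i(t)=-a_i(t)x_i(t)+b_i(t)x_{i-1}(t-h_i),\quad i=1,\dots,n,\qquad x_0:=-x_n,
\end{equation}
with constant delays $h_i\ge0$. Given $0<\alpha_i\le\bar\alpha_i<\infty$ and $\beta_i>0$, call the coefficients {\it admissible} if they are measurable and
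\begin{equation}\label{bounds}
\alpha_i\le a_i(t)\le\bar\alpha_i,\qquad 0\le b_i(t)\le\beta_i .
\end{equation}
Write $h=h_1+\dots+h_n$ and $K=\beta_1\cdots\beta_n$. The system is {\it absolutely stable} if there are $C>0$ and $\lambda<0$ such that
\begin{equation}\label{ues}
|x(t)|\le Ce^{\lambda(t-t_0)}\sup_{[t_0-h,t_0]}|x|,\qquad t\ge t_0,
\end{equation}
for all admissible coefficients and all solutions. The case $h=0$, $\alpha_i=\bar\alpha_i=1$ is the cyclic matrix of \cite{Arc05} with its gains made time-varying.

For $d=(d_1,\dots,d_n)\in[0,\infty)^n$ put $T=h+d_1+\dots+d_n$. For a bounded Borel function $y\ge0$ on $[0,T]$, extended by zero to $\mathbb R$, and for $0\le\sigma\le T$, define
\begin{equation}\label{FB}
F_iy(\sigma)=\int_0^\sigma e^{-\alpha_i(\sigma-u)}y(u+d_i)\,du,\qquad
B_iy(\sigma)=\int_\sigma^T e^{\bar\alpha_i(u-\sigma)}y(u+d_i-T)\,du .
\end{equation}
Here $y$ stands for a half-wave, of duration $T$, of an alternating input to block $i$, and $d_i$ is the lag between the zeros of this input and those of $x_i$. For a unit gain bound, $F_iy$ is the largest value that $x_i$ can reach from a zero at time $0$, and $B_iy$ is the largest value from which it can return to zero at time $T$. Let
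$$
M_iy=\min\{F_iy,B_iy\},\qquad M_d=M_n\circ\cdots\circ M_1,
$$
and, with $\inf\emptyset=\infty$,
\begin{equation}\label{kappa}
\kappa(d)=\inf\{k>0:\ y\le kM_dy\ \text{ for some continuous } y\ge0,\ y\not\equiv0\}.
\end{equation}
When $\kappa(d)$ is finite, its reciprocal is the largest eigenvalue of $M_d$. The function $\kappa$ does not involve the $\beta_i$, and it depends on the delays only through their sum.

\begin{theorem}\label{main}
Let $n\ge2$, or let $n=1$ and $h>0$. Then $\log\kappa$ is convex on $[0,\infty)^n$, and $\kappa$ attains a minimum $\kappa^*\in(0,\infty)$. For the system (\ref{sys})--(\ref{bounds}):
\begin{enumerate}
\item[(i)] If $K<\kappa^*$, it is absolutely stable.
\item[(ii)] If $K=\kappa^*$, then (\ref{ues}) holds with $\lambda=0$. Moreover, there are $T>0$ and $T$-periodic coefficients $a_i(t)\in\{\alpha_i,\bar\alpha_i\}$, $b_i(t)\in\{0,\beta_i\}$, each switching at most twice per period, for which a nonzero solution satisfies $x(t+T)=-x(t)$.
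\item[(iii)] If $K>\kappa^*$, some periodic admissible coefficients produce an exponentially growing solution. \hfill$\Box$
\end{enumerate}
\end{theorem}

The appendix contains the proof. The theorem reduces a search over $2n$ arbitrary functions on an infinite time interval to a convex minimization in $n$ real variables.

Exact stability tests under arbitrary switching are known in the plane \cite{PR96,Bos02,Mar06}. In dimension three, Poincar\'e--Bendixson arguments lead to periodic switching laws \cite{PR96,CGM15,BM26}. This reduction fails in dimension four, where stability under all periodic laws does not imply stability under arbitrary switching \cite{Mor25}. In high dimension, uniform stability of switched linear systems is undecidable \cite{Und}. The familiar exact results in arbitrary dimension concern families, such as triangular or symmetric ones, in which a constant law is worst. For delay equations, the model of a sharp result is the scalar $3/2$ theorem of Myshkis \cite{Yor70,Mal23}, and the two estimates in (\ref{FB}) adapt a device from its proofs. The refinements of the secant condition in \cite{Pat23,CCZ23} concern linear time-invariant blocks. We know of no earlier exact criterion for (\ref{sys})--(\ref{bounds}) that holds for all $n$, even with $h=0$.

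Parts (ii) and (iii) need every gain to be allowed to vanish. If some links are fixed, as in a loop with a single nonlinearity, then $K<\kappa^*$ is still sufficient, but we do not claim that it is necessary.
\smallskip

Theorem~\ref{main} also gives the worst growth rate $\Lambda$, defined as the infimum of the real $\lambda$ for which (\ref{ues}) holds with some $C$. For $\lambda>-\min_i\alpha_i$, let $\kappa^*(\lambda)$ be the threshold computed with $\alpha_i+\lambda$ and $\bar\alpha_i+\lambda$ in place of $\alpha_i$ and $\bar\alpha_i$. When $h=0$, a {\it vertex matrix} is the matrix of (\ref{sys}) with constant $a_i\in\{\alpha_i,\bar\alpha_i\}$ and $b_i\in\{0,\beta_i\}$.

\begin{corollary}\label{rate}
In the setting of Theorem~\ref{main}, suppose $\Lambda>-\min_i\alpha_i$. Then $\Lambda$ is the only root $\lambda>-\min_i\alpha_i$ of $Ke^{-\lambda h}=\kappa^*(\lambda)$, and periodic coefficients of the type in (ii) produce a nonzero solution with $x(t+T)=-e^{\Lambda T}x(t)$.

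For $h=0$ and any value of $\Lambda$, the system is absolutely stable if and only if no product $e^{t_{2n}A_{2n}}\cdots e^{t_1A_1}$, with vertex matrices $A_k$ and times $t_k\ge0$, has a real eigenvalue $\le-1$. \hfill$\Box$
\end{corollary}

\noindent{\bf Proof:} The function $e^{-\lambda t}x(t)$ solves (\ref{sys}) with the coefficients $a_i+\lambda$ and $b_ie^{-\lambda h_i}$. By Theorem~\ref{main}, $\Lambda-\lambda$ therefore has the same sign as $Ke^{-\lambda h}-\kappa^*(\lambda)$. Part (ii), applied with $\lambda=\Lambda$, gives the stated solution.

Now let $h=0$. If the system is not absolutely stable, then $\Lambda\ge0$. The coefficients constructed in Step 2 of the appendix have at most $2n$ switching instants per period in total, so one of the products has the eigenvalue $-e^{\Lambda T}$. Conversely, periodic repetition of a product with an eigenvalue $\le-1$ gives a solution that does not decay. \hfill$\Box$

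\subsection*{Entrainment of Nonlinear Loops}

A solution of a cyclic system whose decay and coupling terms lie in the sectors $[\alpha_i,\bar\alpha_i]$ and $[0,\beta_i]$ also solves (\ref{sys}) with admissible coefficients. Thus $K<\kappa^*$ is the exact condition for global exponential stability of this class of time-varying nonlinear loops. The same threshold governs loops with time-invariant nonlinearities and external inputs:
\begin{equation}\label{nonlin}
\dot x_i=-f_i(x_i)+g_i(x_{i-1}(t-h_i))+u_i(t),\qquad x_0=-x_n,
\end{equation}
where the $u_i$ are continuous and $f_i,g_i$ are $C^1$ with $\alpha_i\le f_i'\le\bar\alpha_i$ and $0\le g_i'\le\beta_i$. Zero is the natural lower bound for the slope of a saturating $g_i$.

\begin{corollary}\label{entrain}
In the setting of Theorem~\ref{main}, if $K<\kappa^*$ then any two solutions of (\ref{nonlin}) approach each other exponentially. If in addition $u$ is periodic, all solutions converge to one periodic solution. If $K>\kappa^*$, there are smooth $f_i,g_i$ within the slope bounds and a smooth periodic $u$ for which (\ref{nonlin}) has an unstable periodic solution. \hfill$\Box$
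\end{corollary}

\noindent{\bf Proof:} The difference of two solutions solves (\ref{sys}) with admissible coefficients. For $K<\kappa^*$ this proves the first claim, and shows that some iterate of the period map is a contraction.

If $K>\kappa^*$, then $\Lambda>0$. Take the $T$-periodic coefficients of Corollary~\ref{rate}, and read the index $n+1$ as $1$. Choose smooth maps
$$(\phi_i,\chi_i):\mathbb R\to[\alpha_i,\bar\alpha_i]\times[0,\beta_{i+1}]$$
whose ranges contain all the corners. Set $f_i'=\phi_i$, $g_{i+1}'=\chi_i$ for $i<n$, and $g_1'(-\xi)=\chi_n(\xi)$. Choose smooth $T$-periodic $p_i$ such that
$$(\phi_i,\chi_i)(p_i(t))=(a_i(t),b_{i+1}(t+h_{i+1}))$$
outside a set of measure $\epsilon$ per period, and define $u$ so that $p$ solves (\ref{nonlin}).

As $\epsilon\to0$, the coefficients of the linearization along $p$ converge in $L_1[0,T]$ to $a_i,b_i$. Hence its compact solution operator over a fixed time $kT>h$, with $k$ an integer, converges in norm. The limit has an eigenvalue of modulus $e^{k\Lambda T}>1$. For small $\epsilon$, $p$ therefore has a multiplier outside the unit disk and is unstable. \hfill$\Box$

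\subsection*{A Time-Varying Counterpart of the Secant Condition}

Suppose the blocks are identical, so that $\alpha_i=\alpha$ and $\bar\alpha_i=\bar\alpha$. Applying $M_1$ to the inequality in (\ref{kappa}) shows that $\kappa$ is unchanged by a cyclic permutation of the $d_i$. By convexity,
\begin{equation}\label{onevar}
\kappa^*=\min_{\delta\ge0}\kappa(\delta,\dots,\delta).
\end{equation}
Without delay, this one-variable problem can be solved explicitly in the limit $\bar\alpha\to\infty$.

\begin{corollary}\label{closed}
Let $n\ge2$, $h=0$, $\alpha_i=\alpha$, $\bar\alpha_i=\bar\alpha$ and $\gamma_i=\beta_i/\alpha$. Let $z_n$ be the smallest positive root of
$$
p_n(z)=\sum_{k=0}^{n-1}\frac{(n-k)^k}{k!}(-z)^k .
$$
If
\begin{equation}\label{newsec}
\gamma_1\cdots\gamma_n<(e\,z_n)^n,
\end{equation}
then (\ref{sys})--(\ref{bounds}) is absolutely stable for every $\bar\alpha$. If $\gamma_1\cdots\gamma_n>(e\,z_n)^n$, it has exponentially growing solutions for all large $\bar\alpha$. \hfill$\Box$
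\end{corollary}

For example, $z_2=1$ and $z_3=2-\sqrt2$. The table compares (\ref{newsec}) with three other bounds on $\gamma_1\cdots\gamma_n$.
\begin{center}
\begin{tabular}{l|l|ccccc}
 & \multicolumn{1}{r|}{$n=$} & 2&3&4&5&6\\ \hline
passivity with $2n$ blocks \cite{Arc05} & $\sec(\pi/(2n))^{2n}$ &4&2.37&1.88&1.65&1.52\\
diagonal Lyapunov function & $\sec(\pi/(n+1))^n$ &4&2.83&2.33&2.05&1.87\\
exact threshold & $(e\,z_n)^n$ &7.39&4.04&2.95&2.42&2.11\\
constant coefficients only & $\sec(\pi/n)^n$ &$\infty$&8&4&2.89&2.37
\end{tabular}
\end{center}
The second row comes from $V=\sum x_i^2$ after the states are scaled to equalize the $\beta_i$. At least one product $x_ix_{i-1}$ is nonpositive, and the absolute values of the others sum to at most $\cos(\pi/(n+1))V$.
\bigskip

\noindent{\bf Proof of Corollary~\ref{closed}:} Let $d_i=\delta>0$, so that $T=n\delta$, and write $F,B,M$ for $F_i,B_i,M_i$. The substitution $y(\sigma)=e^{-\alpha\sigma}w(\sigma/\delta)$ turns the linear operator $F$ into $\delta e^{-\alpha\delta}W$, where
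$$
Ww(\tau)=\int_0^\tau w(v+1)\,dv\qquad\text{on } C[0,n],
$$
with $w$ extended by zero. The equation $w=zWw$ says that $w(0)=0$, that $w$ is constant on $[n-1,n]$, and that $w'(\tau)=zw(\tau+1)$ for $\tau<n-1$. Integrating backward one unit at a time gives
$$w(n-t)=w(n)\sum_{0\le k\le t}\frac{(t-k)^k}{k!}(-z)^k.$$
So the nonzero eigenvalues of $W$ are the reciprocals of the roots of $p_n$.

Let $\delta$ attain the minimum in (\ref{onevar}). It is positive, since $M_d=0$ when $T=0$. For each $k>\kappa^*$ there is a nonzero $y\ge0$ with $y\le kM^ny\le kF^ny$. Hence the spectral radius of $F$ satisfies $\kappa^*\rho(F)^n\ge1$, and in particular $\rho(W)>0$. By the Krein--Rutman theorem \cite{KR48}, a positive spectral radius of a compact positive operator on $C[0,n]$ is an eigenvalue with a nonnegative eigenfunction. Thus $z_n$ exists, $\rho(W)=1/z_n$, and
$$
(\kappa^*)^{1/n}\ge z_ne^{\alpha\delta}/\delta\ge e\alpha z_n=:\beta_0 .
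$$
This proves the first claim.

For the second, take $\delta=1/\alpha$. A nonnegative eigenfunction $w$ for $\rho(W)$ is nondecreasing. If $w(\tau)=0$ for some $\tau>0$, then $w$ vanishes up to $\min\{\tau+1,n\}$, and by repetition everywhere. So we obtain $y=\beta_0Fy$ with $y>0$ on $(0,T]$.

Fix $\beta>\beta_0$, and let $y_\epsilon=y\mathbf 1_{[0,T-\epsilon]}$ with $0<\epsilon<\delta/2$. On $[0,T-\delta-\epsilon]$ we have $Fy_\epsilon=Fy$. On the rest of $[0,T]$ we have $Fy_\epsilon\ge Fy-\epsilon\max y$, and there $Fy$ has a positive lower bound independent of $\epsilon$. We can therefore fix $\epsilon$ so that $y_\epsilon\le\beta Fy_\epsilon$. For $\sigma\le T-\epsilon$,
$$
By_\epsilon(\sigma)\ge e^{\bar\alpha\epsilon/2}\int_{\delta-\epsilon/2}^{\delta}y(u)\,du,
$$
so $y_\epsilon\le\beta By_\epsilon$ when $\bar\alpha$ is large. The continuous function $v=\beta My_\epsilon\ge y_\epsilon$ then satisfies $v\le\beta^nM^nv$. Hence $\kappa^*\le\beta^n$, and Theorem~\ref{main}(iii) applies whenever $K>\beta^n$. \hfill$\Box$

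\subsection*{APPENDIX: Proof of Theorem~\ref{main}}

We first show that an eigenfunction of $M_d$ is the half-wave of a periodic solution. For the converse we cut a nondecaying solution into half-waves. These satisfy inequalities that are preserved by a geometric form of averaging, and averaging over many turns of the loop produces a periodic pattern.

We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the largest modulus of an entry. All parameters and coefficients are extended $n$-periodically in the index, and we set $x_{j+n}=-x_j$. Then the differential equation in (\ref{sys}) holds for every integer index.

\medskip\noindent{\bf Step 1: Eigenfunctions.}
Each $M_i$ is order preserving, positively homogeneous and continuous in the supremum norm. It maps bounded sets to bounded sets of uniformly Lipschitz functions that vanish at $0$ and $T$. Since $\|M_iy\|\le\|y\|/\alpha_i$, we have $\kappa(d)\ge\alpha_1\cdots\alpha_n$. Bounded Borel functions may be admitted in (\ref{kappa}): if $y\le kM_dy$, the continuous function $kM_dy$ satisfies the same inequality.

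Next, $\kappa(1,\dots,1)<\infty$. Indeed, here $0<d_i<T$. If $y$ is continuous and positive on $(0,T)$, then (\ref{FB}) gives $M_iy(\sigma)\ge c\min\{\sigma,T-\sigma\}$ for some $c>0$. So $y=\min\{\sigma,T-\sigma\}$ satisfies $y\le kM_dy$ for large $k$.

\begin{lemma}\label{eig}
If $\kappa(d)<\infty$, there is a continuous nonzero $y\ge0$ with $y=\kappa(d)M_dy$.
\end{lemma}

\noindent{\bf Proof:} We use the standard argument of Krein and Rutman. Let $0\le v\le kM_dv$ with $v$ continuous and $\|v\|=1$, and let $0<\epsilon<1$. The map
$$y\mapsto\frac{kM_dy+\epsilon v}{\|kM_dy+\epsilon v\|}$$
is a continuous compact self-map of $\{y\in C[0,T]:y\ge0,\ \|y\|\le1\}$. Schauder's theorem gives $y_\epsilon$ of norm one and $r_\epsilon>0$ with $r_\epsilon y_\epsilon=kM_dy_\epsilon+\epsilon v$.

Let $c>0$ be the largest number with $y_\epsilon\ge cv$. Then $r_\epsilon y_\epsilon\ge(c+\epsilon)v$, so $r_\epsilon>1$. The $r_\epsilon$ are also bounded above. Letting $\epsilon\to0$ along a subsequence, compactness gives $y=k'M_dy$ with $\|y\|=1$ and $\kappa(d)\le k'\le k$. Let $k$ decrease to $\kappa(d)$ and use compactness again. \hfill$\Box$

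\medskip\noindent{\bf Step 2: An eigenfunction gives a periodic solution.}
Suppose $K=\kappa(d)$. Let $y_0$ be the eigenfunction of Lemma~\ref{eig} and put $y_i=\beta_iM_iy_{i-1}$, so that $y_n=y_0$. Set $s_0=0$ and $s_i=s_{i-1}+h_i+d_i$, so that $s_n=T$. For $i=0,\dots,n$ define continuous functions on $\mathbb R$ by
$$
x_i(s_i+\sigma)=y_i(\sigma)\quad(0\le\sigma\le T),\qquad x_i(t+T)=-x_i(t).
$$
Then $x_0=-x_n$. For $1\le i\le n$ and $0\le\sigma\le T$,
$$
x_{i-1}(s_i+\sigma-h_i)=p(\sigma)-q(\sigma),
$$
where $p(\sigma)=y_{i-1}(\sigma+d_i)$ vanishes after $T-d_i$, and $q(\sigma)=y_{i-1}(\sigma+d_i-T)$ vanishes before $T-d_i$.

The functions $P=\beta_iF_iy_{i-1}$ and $Q=\beta_iB_iy_{i-1}$ satisfy
$$
P'=-\alpha_iP+\beta_ip,\qquad Q'=-\bar\alpha_iQ-\beta_iq,\qquad P(0)=Q(T)=0 .
$$
Consequently
$$
\big(e^{\alpha_i\sigma}(P-Q)\big)'=e^{\alpha_i\sigma}\big(\beta_ip+\beta_iq+(\bar\alpha_i-\alpha_i)Q\big)\ge0 .
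$$
So there is $r_i\in[0,T]$ such that $y_i=\min\{P,Q\}$ equals $P$ on $[0,r_i]$ and $Q$ on $[r_i,T]$.

At time $t=s_i+\sigma$, take $a_i=\alpha_i$ if $\sigma<r_i$ and $a_i=\bar\alpha_i$ otherwise. Take $b_i=0$ if $\sigma$ lies between $r_i$ and $T-d_i$, whichever of them is larger, and $b_i=\beta_i$ otherwise. Extend these coefficients with period $T$. Then $x$ solves (\ref{sys}) and has the properties listed in (ii). When $h=0$, every switching instant is one of the $2n$ numbers $s_i$, $s_i+r_i$ modulo $T$.

\medskip\noindent{\bf Step 3: Averaging and convexity.}
A {\it train} consists of a nondecreasing sequence of times $s_j$ and functions $y_j\ge0$ on $\mathbb R$ such that $y_j$ vanishes outside $[s_j,s_{j+n}]$ and, for $t$ in that interval,
\begin{align}
y_j(t)&\le\beta_j\int_{s_j}^te^{-\alpha_j(t-u)}y_{j-1}(u-h_j)\,du,\label{F}\\
y_j(t)&\le\beta_j\int_t^{s_{j+n}}e^{\bar\alpha_j(u-t)}y_{j+n-1}(u-h_j)\,du.\label{B}
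\end{align}
The index ranges over an interval of integers, and the inequalities are required wherever all their terms are defined.

Suppose $s_j-s_{j-1}=h_j+d_j$ with $d_j$ periodic of period $n$, and put $v_j(\sigma)=y_j(s_j+\sigma)$. Then (\ref{F}) and (\ref{B}) become
\begin{equation}\label{local}
v_j\le\beta_jF_jv_{j-1},\qquad v_j\le\beta_jB_jv_{j+n-1}.
\end{equation}
If also $v_{j+n}=v_j$, they give $v_0\le KM_dv_0$.

We use the Pr\'ekopa--Leindler inequality \cite{Gar02} in the following form. Let $\theta_1,\dots,\theta_N>0$ sum to one. If nonnegative integrable functions on $\mathbb R$ satisfy $f(\sum_k\theta_ku_k)\ge\prod_kf_k(u_k)^{\theta_k}$ for all $u_1,\dots,u_N$, then $\int f\ge\prod_k(\int f_k)^{\theta_k}$.

\begin{lemma}\label{avg}
Let $(s^k_j,y^k_j)$, $k=1,\dots,N$, be trains of continuous functions with the same $\alpha_j,\bar\alpha_j,h_j$ and with gains $\beta_j^k$. Then
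$$
S_j=\sum_k\theta_ks^k_j,\qquad
Y_j(t)=\sup\Big\{\prod_ky^k_j(t_k)^{\theta_k}:\ \sum_k\theta_kt_k=t\Big\}
$$
form a train of continuous functions with gains $\prod_k(\beta^k_j)^{\theta_k}$, and $\|Y_j\|=\prod_k\|y_j^k\|^{\theta_k}$.
\end{lemma}

\noindent{\bf Proof:} The support and the norm of $Y_j$ follow from its definition. After $t_1$ is eliminated, $Y_j$ is the supremum of a bounded equicontinuous family, so it is continuous.

Fix $t_k\in[s^k_j,s^k_{j+n}]$ with $\sum_k\theta_kt_k=t$. Other choices of the $t_k$ contribute zero to the supremum. The functions
\begin{align*}
f_k(u)&=e^{-\alpha_j(t_k-u)}\,y^k_{j-1}(u-h_j)\,\mathbf 1_{[s_j^k,t_k]}(u),\\
f(u)&=e^{-\alpha_j(t-u)}\,Y_{j-1}(u-h_j)\,\mathbf 1_{[S_j,t]}(u)
\end{align*}
satisfy the hypothesis of the Pr\'ekopa--Leindler inequality, factor by factor. Using (\ref{F}) for each train, we get
$$
\prod_ky_j^k(t_k)^{\theta_k}\le\prod_k\Big(\beta_j^k\int f_k\Big)^{\theta_k}\le\Big(\prod_k(\beta_j^k)^{\theta_k}\Big)\int f .
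$$
Taking the supremum over the $t_k$ gives (\ref{F}) for $Y_j$. The same argument with
\begin{align*}
f_k(u)&=e^{\bar\alpha_j(u-t_k)}\,y^k_{j+n-1}(u-h_j)\,\mathbf 1_{[t_k,s^k_{j+n}]}(u),\\
f(u)&=e^{\bar\alpha_j(u-t)}\,Y_{j+n-1}(u-h_j)\,\mathbf 1_{[t,S_{j+n}]}(u)
\end{align*}
gives (\ref{B}). \hfill$\Box$
\medskip

Suppose $\kappa(d^1)$ and $\kappa(d^2)$ are finite. For $k=1,2$, the half-waves of Step 2, extended $n$-periodically in the index, satisfy (\ref{local}) with lags $d^k$ and gain product $\kappa(d^k)$. So they define two trains. Their average is nonzero, has lags $\theta_1d^1+\theta_2d^2$, and again has $v_{j+n}=v_j$. Hence
$$\kappa(\theta_1d^1+\theta_2d^2)\le\kappa(d^1)^{\theta_1}\kappa(d^2)^{\theta_2},$$
and $\log\kappa$ is convex.

\medskip\noindent{\bf Step 4: Solutions are bounded on the stability boundary.}
For ordinary differential equations this is a known consequence of irreducibility \cite{Bar88}. We give a direct proof that allows delays.

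Let $X(t,s)$ be the fundamental matrix, with $X(s,s)=I$ and $X(t,s)=0$ for $t<s$. If a forcing term $w$ is added to (\ref{sys}), the variation of constants formula \cite{HVL93} reads
\begin{equation}\label{voc}
x(t)=X(t,t_0)x(t_0)+\sum_{i=1}^n\int_{t_0}^{t_0+h_i}\!X(t,u)e_ib_i(u)x_{i-1}(u-h_i)\,du+\int_{t_0}^t\!X(t,u)w(u)\,du .
\end{equation}

Replace the bounds $\beta_i$ by $\eta\beta_i$, and consider the set of $\eta\ge0$ for which the system is absolutely stable. It is an interval containing $0$, because the classes are nested. It is bounded by Steps 1 and 2. It is relatively open, by (\ref{voc}) and Gronwall's inequality with the excess gain treated as forcing. So it equals $[0,\eta_c)$ with $0<\eta_c<\infty$.

Let $\eta\in[\eta_c/2,\eta_c)$ and write $g=X_{n1}$. Let $\mu$ and $m$ be the suprema of $|X|$ and $|g|$ over all admissible coefficients and all $t\ge s$. Both are finite, and we bound them independently of $\eta$.

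The fundamental matrix $X^0$ of the open chain, obtained by setting $b_1\equiv0$, decays exponentially, uniformly in the coefficients and in $\eta$. By (\ref{voc}),
\begin{align*}
X(t,s)&=X^0(t,s)-\int_s^tX(t,u)e_1b_1(u)e_n^TX^0(u-h_1,s)\,du\\
&=X^0(t,s)-\int_s^tX^0(t,u)e_1b_1(u)e_n^TX(u-h_1,s)\,du .
\end{align*}
The first line bounds the last row of $X$ by a constant times $1+m$. The second then gives $\mu\le C_1(1+m)$, with $C_1$ independent of $\eta$. By (\ref{sys}) and its adjoint equation, $X(t,s)$ is Lipschitz in each variable on $\{t\ge s\}$ with constant $\ell\mu$, where $\ell=\max_i\bar\alpha_i+\eta_c\max_i\beta_i$.

Suppose $m\ge1$ and put $\epsilon=1/(8\ell C_1)$, so that $\ell\mu\epsilon\le m/4$. Choose coefficients and a time $t_1\ge0$ with $|g(t_1,0)|\ge3m/4$, and let $t_0=t_1+h_1$. Form new coefficients by using the chosen ones before $t_0$, admissible ones with $b_1=\eta\beta_1$ on $J=[t_0,t_0+\epsilon]$, and the chosen ones delayed by $t_0+\epsilon$ afterwards. Let $g$ now refer to these coefficients, and let $\tilde g$ refer to the same coefficients with $b_1=0$ on $J$. At $t=t_0+\epsilon+t_1$, formula (\ref{voc}) gives
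$$
g(t,0)-\tilde g(t,0)=-\eta\beta_1\int_Jg(t,u)\,\tilde g(u-h_1,0)\,du .
$$
Each factor of the integrand has modulus at least $3m/4$ at one end of $J$, and varies by at most $m/4$ on $J$. Hence $2m\ge\eta\beta_1\epsilon m^2/4$. In all cases, therefore,
$$m\le\max\{1,\ 16/(\eta_c\beta_1\epsilon)\}.$$
This bounds $\mu$ uniformly. By continuous dependence on the coefficients, the bound also holds at $\eta=\eta_c$.

\medskip\noindent{\bf Step 5: The half-waves of a nondecaying solution.}
In this step and the next, $\beta_i$ stands for $\eta_c\beta_i$. Thus $|X|\le\mu$ for all admissible coefficients, and the system is not absolutely stable.

If the supremum of $|X(t,0)|$ over the coefficients tended to zero as $t\to\infty$, then by (\ref{voc}) all solution operators over some fixed time would have norm at most $1/2$. This would imply absolute stability. So there are $c>0$ and an index $q$ with the following property. For arbitrarily large $L$, some admissible coefficients have a solution with
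$$x(t)=0\ \ (t<0),\qquad x(0)=e_q,\qquad |x(L)|\ge c.$$
By (\ref{voc}), there is $c_1>0$ such that
\begin{equation}\label{low}
|x|\le\mu,\qquad \sup_{[t-h,t]}|x|\ge c_1\quad(0\le t\le L).
\end{equation}
Here and below, constants do not depend on $L$ or on the coefficients.

This solution has a single sign change that travels around the loop, as in the theory of monotone cyclic systems \cite{MS90,MS96}. We verify what we need directly. Set $s_q=0$, and $s_j=s_{j-1}+h_j$ for $q<j<q+n$. For these $j$ we have $x_j(t)=0$ when $t\le s_j$. For $j\ge q+n$ set
$$
s_j=\inf\{t\ge s_{j-1}+h_j:\ x_j(t)\ge0\}\in[0,\infty].
$$
We claim that
\begin{equation}\label{sign}
x_j\ge0\ \text{ on }[s_j,s_{j+n})\qquad\text{for all }j\ge q .
\end{equation}
We argue by induction, and may assume $s_j<\infty$. The input $x_{j-1}(t-h_j)$ is nonnegative for $s_j\le t<s_{j+n-1}+h_j$. For $j=q$ this holds because $x_{q-1}=-x_{q+n-1}$ vanishes before $s_{q+n-1}$. For $j>q$ it is the induction hypothesis. Since $x_j(s_j)\ge0$, it follows that $x_j\ge0$ from $s_j$ up to and including $s_{j+n-1}+h_j$. From then until $s_{j+n}$ we have $x_j=-x_{j+n}>0$, by the definition of $s_{j+n}$. This proves (\ref{sign}).

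By continuity, the same argument gives $x_j(s_{j+n})=0$ when $s_{j+n}$ is finite. Hence $x_j(s_j)=0$ for every $j>q$ with $s_j<\infty$.

\smallskip
{\it The gaps are bounded.} Let $j\ge q+n-1$ and $i=j+1-n$. For $s_j+h_{j+1}<t<s_{j+1}$ we have $x_i(t)>0$, while its input $-x_j(t-h_{j+1})$ is nonpositive by (\ref{sign}). So $x_i$ decays there at rate at least $\alpha_i$. The remaining variables $x_{i+1},\dots,x_j$ form an open chain driven by $x_i$. Estimating them in turn gives
$$|x(t)|\le Ce^{-\nu(t-s_j)}\qquad\text{on }[s_j,s_{j+1}),$$
where $\nu=\frac12\min_l\alpha_l$. Choose $C_2>h$ with $Ce^{-\nu(C_2-h)}<c_1$. Then (\ref{low}) forces $s_{j+1}\le s_j+C_2$ whenever $s_j+C_2\le L$. By taking $L$ large, we can therefore make any prescribed number of the $s_j$ lie in $[0,L]$, with gaps at most $C_2$. From now on we work within this range.

\smallskip
{\it The half-waves form a train.} For $j>q$, the function $y_j=x_j\mathbf 1_{[s_j,s_{j+n}]}$ is continuous and nonnegative, and
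\begin{equation}\label{two}
x_j=y_j-y_{j+n}\qquad\text{on }[s_j,s_{j+2n}].
\end{equation}
So for $j>q+1$ and almost every $t\in[s_j,s_{j+n}]$,
$$
\dot y_j(t)=-a_j(t)y_j(t)+b_j(t)\big(y_{j-1}(t-h_j)-y_{j+n-1}(t-h_j)\big).
$$
Integrating forward from the zero at $s_j$, dropping the negative term and using (\ref{bounds}) gives (\ref{F}). Integrating backward from the zero at $s_{j+n}$ gives (\ref{B}) in the same way.

\smallskip
{\it The heights are bounded below.} The interval $[s_{j+n},s_{j+2n}]$ has length at least $h$. By (\ref{low}), and by (\ref{two}) for the indices $j+1,\dots,j+n$, some $y_l$ with $j<l\le j+2n$ has $\|y_l\|\ge c_1$. Inequality (\ref{F}) gives $\|y_l\|\le(\beta_l/\alpha_l)\|y_{l-1}\|$. Applying this at most $2n$ times yields $\|y_j\|\ge c_2$ for a constant $c_2>0$.

\smallskip
After shifting the index by a multiple of $n$, we obtain trains of continuous functions on arbitrarily long index intervals centered at $0$, with
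\begin{equation}\label{unif}
h_j\le s_j-s_{j-1}\le C_2,\qquad c_2\le\|y_j\|\le\mu .
\end{equation}

\medskip\noindent{\bf Step 6: Passing to a periodic pattern.}
Given $N$, take a long enough train satisfying (\ref{unif}). Apply Lemma~\ref{avg}, with $\theta_k=1/N$, to its shifts $(s_{j+kn},y_{j+kn})$, $k=1,\dots,N$. This gives a train $(S^N_j,Y^N_j)$, $|j|\le N$, which has the gains $\beta_j$ and still satisfies (\ref{unif}). Translate time so that $S^N_0=0$.

By telescoping, the gaps $D_j^N=S_j^N-S_{j-1}^N$ satisfy
$$|D^N_{j+n}-D^N_j|\le C_2/N.$$
So along a subsequence $S_j^N\to S_j$ for every $j\in\mathbb Z$, where $S_j-S_{j-1}=h_j+d_j$ and the sequence $d_j\ge0$ has period $n$. Along this subsequence let $Y_j=\limsup_NY_j^N$ on $(S_j,S_{j+n})$, and let $Y_j=0$ elsewhere.

For fixed $j$, the $Y_j^N$ are uniformly bounded, have uniformly bounded supports, and have upper limit $Y_j$ except possibly at two points. The reverse Fatou lemma therefore shows that $(S_j,Y_j)$ satisfies (\ref{F}) and (\ref{B}). Moreover, (\ref{F}) gives
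$$c_2\le\|Y^N_{j+1}\|\le\beta_{j+1}\int Y_j^N.$$
By the same lemma, $\int Y_j\ge c_2/\beta_{j+1}>0$. In particular $T=S_{j+n}-S_j>0$.

Finally, put
$$
v_j(\sigma)=\sup_{k\in\mathbb Z}Y_{j+kn}(S_{j+kn}+\sigma).
$$
These functions are nonzero, bounded and Borel, and $v_{j+n}=v_j$. They satisfy (\ref{local}), because $F_j$ and $B_j$ preserve order. Hence $v_0\le\beta_1\cdots\beta_nM_dv_0$. In terms of the original gain bounds, we have found $d$ with
\begin{equation}\label{upper}
\kappa(d)\le\eta_c^nK .
\end{equation}

\medskip\noindent{\bf Step 7: Conclusion.}
Let $d$ be any point with $\kappa(d)<\infty$, and define $\eta$ by $\eta^nK=\kappa(d)$. By Step 2, the system with bounds $\eta\beta_i$ is not absolutely stable, so $\eta\ge\eta_c$. Together with (\ref{upper}), this shows that $\kappa$ attains its minimum and that
$$\kappa^*=\eta_c^nK.$$
If $K<\kappa^*$, then $\eta_c>1$, which proves (i). If $K=\kappa^*$, then $\eta_c=1$, and (ii) follows from Step 4, formula (\ref{voc}) and Step 2.

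Suppose $K>\kappa^*$, and let $d$ be a minimizer. Adding $\lambda>0$ to all the $\alpha_i$ and $\bar\alpha_i$ replaces each $M_iy$ by a function that is at least $e^{-\lambda T}M_iy$. Hence
$$\kappa^*(\lambda)\le e^{n\lambda T}\kappa^*\le Ke^{-\lambda h}$$
for small $\lambda$. Choose $0<\beta_i'\le\beta_i$ with $\prod_i\beta_i'e^{-\lambda h_i}=\kappa^*(\lambda)$. Apply (ii) to the system with decay bounds $\alpha_i+\lambda$, $\bar\alpha_i+\lambda$ and gain bounds $\beta_i'e^{-\lambda h_i}$. It has periodic coefficients with a nonzero periodic solution $z$. Then $e^{\lambda t}z(t)$ solves (\ref{sys}) with periodic admissible coefficients, which proves (iii). \hfill$\Box$

\end{document}
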